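# Lattice Resonance and Optimal Communication for Quantization-based Private Nash Equilibrium Seeking in Aggregative Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies distributed Nash equilibrium seeking when privacy comes from a stochastic quantizer whose step never shrinks. We ask how the position of the quantization lattice affects convergence. For the algorithm of Huo et al., the mean square error generally has order $1/k$, but it is $O(1/k^2)$ when the equilibrium aggregate is a lattice point. We propose an algorithm that shifts the lattice without rescaling it. It attains $O(1/k^2)$ wherever the equilibrium lies, sends $O(\log k)$ bits in total over $k$ iterations, and has a per-iteration $(0,\delta)$ privacy guarantee that does not weaken with $k$. Both orders are optimal among all protocols with the same guarantee. If the game is smooth and the deadline $T$ is known, $\Theta(\log\log T)$ bits are necessary and sufficient for the optimal error.

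## I. Introduction

In aggregative games, such as those arising in energy management, each player's cost depends on its own decision and on the average decision. Without a coordinator, the players seek a Nash equilibrium (NE) by exchanging estimates of this average with their neighbors [2]. The exchange uses bandwidth and exposes their costs.

Added noise can give distributed NE seeking (DNES) differential privacy (DP), at a price in accuracy [3]. Wang and Başar [4] showed, for distributed optimization, that the rounding error of a stochastic quantizer can replace the noise. Huo et al. [1] brought this idea to aggregative games. Their algorithm, CP-DNES, rounds each message randomly to a fixed lattice $\theta\mathbb Z^n$, converges to the exact NE, and is $(0,\delta_k)$-DP at iteration $k$. Meng and Ma [5] added a stochastic event trigger.

These convergence analyses treat rounding as persistent noise with variance up to $\theta^2/4$. To our knowledge, the best mean square rate obtained in this way is $O(1/k)$; see [6] for a recent result. Faster rates are known when the quantizer input is amplified, by rescaling [7] or by accumulating past errors [8]. However, amplification makes each message more sensitive to the data, which is why [1] rejects rescaling.

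The variance of stochastic rounding vanishes at lattice points. In the simulation of [1], the most economical step is $\theta=40$, and the equilibrium aggregate happens to be $39.83$. This leads to our question: *how much can be gained from the position of the lattice, when its spacing and hence the privacy of each message are fixed?* Table I compares our answer with earlier work.

**Table I. Comparison with related works**

| Work | Mean square error | Total bits | Privacy per iteration |
|---|---|---|---|
| [1] | $O(k^{-\omega})$, $\omega\le 2/3$ | order $k$ | $\delta_k=O(\ln k/\theta)$ |
| [5] | $O(k^{-\omega})$, $\omega<1/2$ | event-triggered | for costs that agree near the NE |
| [6] | $O(1/k)$ | order $k$ | – |
| Algorithm 1 | $O(\theta^2/k^2)$, optimal | $O(\log k)$, optimal | $\delta=O(1/\theta)$ |
| Known deadline $T$ | $O(\theta^2/T^2)$, optimal | $O(\log\log T)$, optimal | $\delta=O(1/\theta)$ |

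*The first two rows give the rates stated for polynomial step sizes. Reference [6] treats optimization and allows noisy gradients. The last row assumes a smooth game.*

The contributions are as follows.

1. The error of CP-DNES is $O(\theta d/k+\theta^2/k^2)$, where $d$ is the distance from the equilibrium aggregate to the lattice. At an interior NE, tuning the step sizes cannot remove the first term (**Theorem 1**). We call the case $d=0$ *resonance*.
2. A recentered algorithm (**Algorithm 1**) makes every game resonant. It is silent in almost all iterations (**Theorem 2**), and its privacy bound is uniform in time (**Theorem 3**).
3. We prove lower bounds for arbitrary interactive protocols (**Theorem 4**) and match them (**Theorem 5**). In particular, $r$ bits sent within $T$ iterations convey a private parameter to accuracy of exact order $T^{-(1-2^{-r})}$.

Several ingredients come from earlier work. The variance bound for stochastic rounding is standard [9]. Compressing the difference from a learned reference is the idea of DIANA [10], although the compressors there have relative error and therefore refine their resolution. Silence as a means of communication is studied in [11], and our deadline search uses a schedule like that of Kleinberg and Leighton [12]. Theorem 4(i) combines the usual coupling argument for total variation privacy [13] with a maximal leakage bound [14].

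*Notations:* $\|\cdot\|$ and $\|\cdot\|_1$ are the Euclidean and $\ell_1$ norms, $\mathbf P_{\mathcal X}$ is the projection onto $\mathcal X$, and TV is total variation distance. We write $\log$ for the base-2 logarithm. Bold letters stack the players' vectors. The network has symmetric weights $w_{ij}\ge0$ and Laplacian $L$, which acts blockwise. The letter $K$ denotes positive constants that may change from line to line. They may depend on the game, the network and the tuning constants, but not on time or on the privacy parameters $\theta$ and $\Lambda$.

## II. Preliminaries and Problem Statement

### A. Attacker and DP

The attacker hears every message and notices every silence. Since our lower bounds concern all algorithms, we first define that class.

**Definition 1 (Protocol).** At each iteration $k=0,1,\dots$, each player either stays silent or broadcasts a nonempty word from a prefix-free binary code. Silence costs no bits. The players draw their messages independently from laws $p_{i,k}(\cdot\mid H_k,f_i)$, where $f_i$ is player $i$'s cost and $H_k$ records all earlier messages and any public coins. The decision $x_{i,k}$ is a possibly randomized function of $H_k$ and $f_i$.

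Let $g_i$ be the gradient map of $f_i$, defined below.

**Definition 2 (Privacy).** A protocol is *$\Lambda$-private* if, for all $i,k,H_k$ and all admissible costs $f_i,f_i'$,

$$
\mathrm{TV}\big(p_{i,k}(\cdot\mid H_k,f_i),\,p_{i,k}(\cdot\mid H_k,f_i')\big)\le\Lambda\sup\|g_i-g_i'\|.
$$

Thus each iteration is $(0,\delta)$-DP given the past, with $\delta$ proportional to the change in the cost, as in metric DP [15]. If gradients are bounded by $C$, as in [1], then $\delta\le2C\Lambda$. We keep the proportional form because a fixed quantizer provides it. A constant $\delta$ alone would permit publishing the whole cost with probability $\delta$.

### B. Problem Formulation

There are $N\ge2$ players. Player $i$ chooses $x_i$ from a nonempty compact convex set $\mathcal X_i\subset\mathbb R^n$ to minimize $f_i(x_i,h(\mathbf x))$, where $h(\mathbf x)=\frac1N\sum_jx_j$ and $f_i\in C^1(\mathbb R^n\times\mathbb R^n)$. Put

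$$
\mathcal X=\prod_i\mathcal X_i,\qquad g_i=\nabla_1f_i+\tfrac1N\nabla_2f_i,\qquad \Phi(\mathbf x)=\mathrm{col}\big(g_i(x_i,h(\mathbf x))\big).
$$

**Assumption 1.** The network is undirected and connected.

**Assumption 2.** Each $g_i$ satisfies $\|g_i(x,v)-g_i(x',v')\|\le L_g(\|x-x'\|+\|v-v'\|)$.

**Assumption 3.** There are an NE $\mathbf x^*$ and $\mu>0$ such that $(\mathbf x-\mathbf x^*)^\top(\Phi(\mathbf x)-\Phi(\mathbf x^*))\ge\mu\|\mathbf x-\mathbf x^*\|^2$ on $\mathcal X$.

**Assumption 4.** There is $\nu>0$ such that $x\mapsto f_i(x,x/N+v)$ is $\nu$-strongly convex for all $i$ and $v$.

Assumptions 1–3 correspond to those of [1], but we do not require globally bounded gradients. Assumption 4 strengthens the convexity assumed there and is used only in Theorem 3. We write $h^*=h(\mathbf x^*)$. The first-order conditions at the NE give

$$
\Phi(\mathbf x^*)^\top(\mathbf x-\mathbf x^*)\ge0\qquad(\mathbf x\in\mathcal X).\tag{1}
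$$

## III. Algorithm Development

Fix $\theta\ge1$. The quantizer of [1] acts on each coordinate by $\mathcal C(t)=\theta\lfloor t/\theta+\xi\rfloor$, with a fresh $\xi$ uniform on $[0,1)$. We use the whole lattice, so there is no saturation. With $d(z)$ the $\ell_1$ distance from $z$ to $\theta\mathbb Z^n$, Lemma 2 in the Appendix gives

$$
\tfrac12\theta\,d(z)\le\mathbb E\|\mathcal C(z)-z\|^2\le\theta\,d(z).\tag{2}
$$

Start from $y_{i,0}=x_{i,0}\in\mathcal X_i$, chosen independently of the costs. Both algorithms below have the form

$$
\begin{aligned}
x_{i,k+1}&=\mathbf P_{\mathcal X_i}\big[x_{i,k}-\alpha_k\beta_k\,g_i(x_{i,k},v_{i,k})\big],\\
y_{i,k+1}&=y_{i,k}+\beta_k\sum_jw_{ij}(\hat y_{j,k}-\hat y_{i,k})+x_{i,k+1}-x_{i,k}.
\end{aligned}\tag{3}
$$

By symmetry of the weights, the average of the $y_{i,k}$ equals $h(\mathbf x_k)$. CP-DNES takes $\hat y_{i,k}=\mathcal C(y_{i,k})$ and $v_{i,k}=y_{i,k}$.

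By (2), the noise in CP-DNES can die out only if $h^*$ is a lattice point. The players do not know $h^*$, but each can move a lattice point $c_{i,k}$ toward it using only the messages already sent.

**Algorithm 1 (Recentered DNES, RC-DNES).** Set $c_{i,0}=0$. At iteration $k$, player $i$ does the following.

1. Draw $q_{i,k}=\mathcal C(y_{i,k}-c_{i,k})$ and broadcast it if it is nonzero.
2. For $j=i$ and each neighbor $j$, set $\hat y_{j,k}=c_{j,k}+q_{j,k}$ and $c_{j,k+1}=c_{j,k}+\beta_kq_{j,k}$, reading silence as zero.
3. Apply (3) with $v_{i,k}=c_{i,k}+(y_{i,k}-c_{i,k})/N$.

A nonzero $q$ is encoded as a list of $\|q\|_1/\theta$ signed coordinate vectors. Each takes $\lceil\log 2n\rceil+1$ bits, the last of which says whether the list continues.

*Remark 1.* The center $c_{i,k}$ is a function of the public record, so subtracting it does not change the sensitivity of the quantizer input. The factor $1/N$ in step 3 makes the update, given that record, a gradient step on the convex function in Assumption 4.

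## IV. Convergence Analysis

Let $\mathbb E_k$ denote expectation given the state at iteration $k$, and define

$$
S_k=\|\mathbf x_k-\mathbf x^*\|^2+\|\mathbf y_k-\mathbf 1\otimes h^*\|^2,\qquad \sigma_k^2=\mathbb E_k\|\hat{\mathbf y}_k-\mathbf y_k\|^2.
$$

**Lemma 1.** Under Assumptions 1–3, each of the two algorithms has a function $U_k\ge0$ of the state such that $S_k\le KU_k$ and $U_0\le K$. For RC-DNES, also $\|\mathbf y_k-\mathbf c_k\|^2\le KU_k$. For every sufficiently small $\alpha>0$, there are $\kappa,\bar\beta>0$, independent of $\theta$, such that $\alpha_k=\alpha$ and $0<\beta_k\le\bar\beta$ imply

$$
\mathbb E_kU_{k+1}\le(1-\kappa\beta_k)U_k+K\beta_k^2\sigma_k^2.\tag{4}
$$

*Proof.* See Appendix B. ∎

Rounding is the only source of error in (4), even when constraints are active at the NE. We choose

$$
\alpha_k=\alpha,\qquad \beta_k=\frac b{k+k_0},\qquad b\ge\frac6\kappa,\qquad k_0\ge\max\{3,b/\bar\beta\}.\tag{5}
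$$

Unlike the step sizes in [1], these keep $\alpha_k$ constant. They depend on the costs only through $\mu$ and $L_g$.

**Theorem 1.** Under Assumptions 1–3, CP-DNES has the following properties.

(i) With (5), for all $k\ge1$,

$$
\mathbb ES_k\le K\Big(\frac{\theta\,d(h^*)}k+\frac{\theta^2}{k^2}\Big).
$$

(ii) If $\Phi(\mathbf x^*)=0$, then all deterministic step sizes $\beta_k>0$ and $0<\alpha_k\le1$ give

$$
\limsup_{k\to\infty}k\,\mathbb ES_k\ge\theta\,d(h^*)/K.
$$

*Proof.* See Appendix C. ∎

**Theorem 2.** Under Assumptions 1–3 and (5), RC-DNES satisfies

$$
\mathbb ES_k\le K\theta^2/k^2\qquad(k\ge1),
$$

and $\mathbf x_k\to\mathbf x^*$ almost surely. The expected total number of bits in the first $k$ iterations is at most $K\log(k+1)$.

*Proof.* By (2), $\sigma_k^2\le\theta\|\mathbf y_k-\mathbf c_k\|_1\le K\theta\sqrt{U_k}$. Take expectations in (4) and use Jensen's inequality. Lemma 3 in the Appendix, with $d=0$, gives $\mathbb EU_k\le K\theta^2/(k+k_0)^2$. This bound is summable, so $U_k\to0$ almost surely. By Lemma 2(b), the expected number of bits at iteration $k$ is at most

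$$
K\,\mathbb E\|\mathbf q_k\|_1/\theta=K\,\mathbb E\|\mathbf y_k-\mathbf c_k\|_1/\theta\le K/(k+k_0).
$$

Summing over the iterations completes the proof. ∎

*Remark 2.* The bound on the bits does not involve $\theta$. Root mean square error $\varepsilon$ is reached after $O(\theta/\varepsilon)$ iterations and $O(\log(\theta/\varepsilon))$ bits.

## V. Differential Privacy Analysis

**Theorem 3.** Suppose Assumptions 2 and 4 hold and $\alpha_k\beta_k\le\nu/(4L_g^2)$, as is the case in (5) for large $k_0$. Then RC-DNES is $\Lambda$-private with

$$
\Lambda=\frac{2\sqrt n}{\nu\theta}.
$$

*Proof.* Fix the record of messages and compare costs $f_i,f_i'$ with $\sup\|g_i-g_i'\|=\rho$. The record determines $c_{i,k}$ and $y_{i,k}-x_{i,k}$. Hence $v_{i,k}=x_{i,k}/N+\tilde v_k$, with the same $\tilde v_k$ for both costs.

Put $\gamma_k=\alpha_k\beta_k$. The map $x\mapsto g_i(x,x/N+\tilde v_k)$ is $\nu$-strongly monotone and $2L_g$-Lipschitz. A projected step therefore contracts distances by a factor at most $(1-2\nu\gamma_k+4L_g^2\gamma_k^2)^{1/2}\le1-\nu\gamma_k/2$. Thus

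$$
\|x_{i,k+1}-x_{i,k+1}'\|\le(1-\nu\gamma_k/2)\|x_{i,k}-x_{i,k}'\|+\gamma_k\rho.
$$

By induction, $\|x_{i,k}-x_{i,k}'\|\le2\rho/\nu$. The two quantizer inputs differ by exactly $x_{i,k}-x_{i,k}'$, so Lemma 2(c) gives the claim. ∎

*Remark 3.* As in [1], this guarantee is per iteration. Over $k$ iterations the losses add up to at most $k\Lambda\rho$, and we claim no privacy for the infinite record. The proof of Theorem 4(i) uses only this cumulative bound. Hence the cumulative loss of RC-DNES is also of the smallest order compatible with its accuracy.

## VI. Convergence–Communication–Privacy Trade-off

### A. Lower Bounds

We use a normalized version of the energy game in [1], with one private parameter $s\in[0,1]$:

$$
\mathcal X_i=[-1,1],\qquad f_i(x,v)=\tfrac12x^2+xv-\mathbb 1_{\{i=1\}}\,sx.\tag{6}
$$

Assumptions 2–4 hold uniformly in $s$, and changing $s$ to $s'$ changes $g_1$ by $|s-s'|$. Solving $\Phi=0$ gives

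$$
h^*=\frac s{2N+1},\qquad x_2^*=-a_Ns,\qquad a_N=\frac N{(N+1)(2N+1)}.
$$

Thus $\hat s_k=-x_{2,k}/a_N$ satisfies $\|\mathbf x_k-\mathbf x^*\|\ge a_N|\hat s_k-s|$. Let $B_k$ be the number of bits that player 1 sends before iteration $k$.

**Theorem 4.** Let $s$ be uniform on $[0,1]$. For every $\Lambda$-private protocol, on any network, and every $\varepsilon>0$:

(i) $\mathbb P(|\hat s_T-s|\le\varepsilon)\le2\varepsilon(1+\Lambda T)$.

(ii) For $k\le T$, $\ \mathbb P(|\hat s_T-s|\le\varepsilon,\ B_T=B_k)\le2\varepsilon(1+\Lambda k)$.

(iii) If $\Lambda T\ge1$, then for every integer $r\ge0$,

$$
\mathbb P(|\hat s_T-s|\le\varepsilon,\ B_T\le r)\le(r+1)\,8^{r+1}\,\varepsilon\,(2\Lambda T)^{1-2^{-r}}.
$$

*Proof.* See Appendix D. ∎

The idea behind (iii) is that the timing of a message sent with probability $p$ carries about $\log(Tp)$ bits. Privacy prevents this timing from separating parameters much closer than $p/\Lambda$. A message can therefore be very informative or very precise, but not both.

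**Corollary 1.** Fix $\Lambda$, and average over $s$ as in Theorem 4.

(a) Every $\Lambda$-private protocol has $\mathbb E\|\mathbf x_k-\mathbf x^*\|^2\ge a_N^2/\big(32(1+\Lambda k)^2\big)$.

(b) If a $\Lambda$-private protocol has mean square error $O(1/k^2)$ at all times $k$, then $\mathbb EB_k=\Omega(\log k)$.

(c) If $\Lambda$-private protocols, one for each deadline $T$, have mean square error $O(1/T^2)$ at their deadlines, then $\mathbb EB_T\ge(1-o(1))\log\log T$.

*Proof.* See Appendix E. ∎

By (a) and (b), RC-DNES has the optimal error in both $k$ and $\theta$, and it uses the optimal order of bits for that error.

### B. Known Deadline

Theorem 4(iii) and Corollary 1(c) are also tight. The protocols that show this use the same quantizer, with step $1/\Lambda$, and relay each message through the network.

**Theorem 5.** Let Assumption 1 hold, and let $0<\Lambda\le1$ and $T\ge1$.

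(i) For the games (6) and every $r\ge1$, there is a $\Lambda$-private protocol in which each player sends at most $r$ bits and, for every $s$, with probability at least $3/4$,

$$
|\hat s_T-s|\le\Big(\frac{72rN}{\Lambda T}\Big)^{1-2^{-r}}.
$$

(ii) Suppose Assumptions 2 and 3 hold and $\Phi$ has a Lipschitz Jacobian. Let the constants in these hypotheses, the set $\mathcal X$, and a bound for $\|\Phi\|$ on $\mathcal X$ be public. There is a $\Lambda$-private protocol in which each player sends at most $K\log\log(4+\Lambda T)$ bits and

$$
\mathbb E\|\mathbf x_T-\mathbf x^*\|^2\le K/(\Lambda T)^2.
$$

*Proof.* See Appendix F. ∎

*Remark 4.* Without privacy, the timing of a single bit conveys $s$ to accuracy $O(1/T)$. The need for $\log\log T$ bits is therefore caused by privacy.

## VII. Numerical Example

The five-player game in [1] has $h^*=916/23\approx39.826$. Table II evaluates the rounding variance at $h^*$ for the three compressors tested there. The entries are computed directly, not simulated.

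**Table II. Rounding variance in the example of [1]**

| Compressor | $\theta$ | Bound $\theta^2/4$ | $d(h^*)$ | Variance at $h^*$ |
|---|---|---|---|---|
| $\mathbb C_1$ | 10 | 25 | 0.174 | 1.71 |
| $\mathbb C_2$ | 40 | 400 | 0.174 | 6.93 |
| $\mathbb C_3$ | 60 | 900 | 20.174 | 803.4 |

The worst-case bounds for $\mathbb C_2$ and $\mathbb C_3$ differ by a factor of $2.25$, while their variances at the equilibrium differ by a factor of about $116$. This suggests that the reported advantage of $\mathbb C_2$ comes largely from near resonance. For $h^*=60$, the two variances would be $400$ and $0$.

## VIII. Conclusion and Future Work

A quantizer with a fixed step need not inject persistent noise. Moving its lattice improves the mean square rate from $1/k$ to the optimal $1/k^2$ without weakening the per-iteration guarantee. The total communication needed is $\Theta(\log k)$ bits, or $\Theta(\log\log T)$ for smooth games with a known deadline.

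We have not optimized the dependence on the number of players, the dimension or the network. The number of bits needed with a known deadline but without smoothness also remains open.

## Appendix

### A. Useful Lemmas

**Lemma 2.** For $z,z'\in\mathbb R^n$:

(a) $\mathbb E\,\mathcal C(z)=z$, and (2) holds.

(b) $\mathbb E\|\mathcal C(z)\|_1=\|z\|_1$.

(c) $\mathrm{TV}(\mathcal C(z),\mathcal C(z'))\le\|z-z'\|_1/\theta$.

*Proof.* Consider a coordinate $t$, and let $p$ be the fractional part of $t/\theta$. Rounding goes up with probability $p$. So the mean is $t$ and the variance is $\theta^2p(1-p)=\theta\,d(t)\max\{p,1-p\}$, which proves (a). Since $\mathcal C(t)$ and $t$ never have opposite signs, (b) follows from (a). With a common $\xi$, the outputs for $t$ and $t'$ differ with probability at most $|t-t'|/\theta$. A union bound gives (c). ∎

**Lemma 3.** Let $\beta_k$ satisfy (5), and let $d\ge0$. Suppose $m_k\ge0$, $m_0\le K$, and

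$$
m_{k+1}\le(1-\kappa\beta_k)m_k+K\theta\beta_k^2(d+\sqrt{m_k}).
$$

Then $m_k\le K(\theta d/t+\theta^2/t^2)$, where $t=k+k_0$.

*Proof.* Young's inequality bounds $K\theta\beta_k^2\sqrt{m_k}$ by $\frac12\kappa\beta_km_k+K\theta^2\beta_k^3$. Hence

$$
m_{k+1}\le(1-3/t)m_k+K_0(\theta d/t^2+\theta^2/t^3)
$$

for some constant $K_0\ge k_0^2m_0$. For $p=1,2$ we have $(1-2/t)t^{-p}\le(t+1)^{-p}$. Since $\theta\ge1$, induction proves the claim with constant $K_0$. ∎

### B. Proof of Lemma 1

We drop the index $k$ and mark the next iterate by $+$. Let $\alpha\le1$, and put

$$
\gamma=\alpha\beta,\quad\Delta=\mathbf x^+-\mathbf x,\quad \mathbf e=\hat{\mathbf y}-\mathbf y,\quad \mathbf u=\mathbf y-\mathbf 1\otimes h(\mathbf x),\quad \mathbf z=\mathbf y-\mathbf c.
$$

*Estimates.* Let $\Pi$ be the projection onto vectors whose blocks sum to zero. Then

$$
\mathbf u^+=\mathbf u-\beta L\mathbf u+\Pi\Delta-\beta L\mathbf e,
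$$

and for RC-DNES,

$$
\mathbf z^+=\mathbf z-\beta(L\mathbf u+\mathbf z)+\Delta-\beta(L+I)\mathbf e.
$$

Let $\zeta=\mathbf u$ for CP-DNES and $\zeta=(\mathbf u,\mathbf z)$ for RC-DNES, with $\mathbf u$ restricted to the range of $\Pi$. The linear part of the recursion is $I-\beta M$, where $M$ is block triangular with positive eigenvalues. By Lyapunov's theorem, there are an inner-product norm $|\cdot|$ and $\kappa_0>0$ such that $|(I-\beta M)\zeta|\le(1-\kappa_0\beta)|\zeta|$ for small $\beta$.

Put $W=|\zeta|^2$. The state determines $\Delta$, and $\mathbb E_k\mathbf e=0$. Using $(a+a')^2\le a^2/(1-t)+a'^2/t$ with $t=\kappa_0\beta$, we obtain

$$
\mathbb E_kW^+\le(1-\kappa_0\beta)W+K_1\|\Delta\|^2/\beta+K_1\beta^2\sigma^2.\tag{7}
$$

Here $K_1$ is a constant independent of $\alpha$, taken large enough for (7)–(9).

*Decisions.* Put $\tilde{\mathbf x}=\mathbf x-\mathbf x^*$, $A=\|\tilde{\mathbf x}\|^2$, and $\ell=\Phi(\mathbf x^*)^\top\tilde{\mathbf x}$, which is nonnegative by (1). Let $G=\mathrm{col}(g_i(x_i,v_i))$ and $\tilde G=G-\Phi(\mathbf x^*)$. The difference $v_i-h(\mathbf x)$ equals $u_i$ for CP-DNES and $u_i-(1-1/N)z_i$ for RC-DNES. Thus $\|G-\Phi(\mathbf x)\|^2\le KW$, and Assumptions 2 and 3 give

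$$
\|\tilde G\|^2\le K(A+W),\qquad \tilde G^\top\tilde{\mathbf x}\ge\tfrac34\mu A-KW.
$$

The projection satisfies $(\Delta+\gamma G)^\top(\mathbf x^+-\mathbf x')\le0$ for all $\mathbf x'\in\mathcal X$. Taking $\mathbf x'=\mathbf x^*$ gives, for small $\beta$,

$$
\begin{aligned}
A^++2\gamma\ell^+&\le A-\|\Delta\|^2-2\gamma\tilde G^\top(\tilde{\mathbf x}+\Delta)\\
&\le A-2\gamma\tilde G^\top\tilde{\mathbf x}+\gamma^2\|\tilde G\|^2\le(1-\mu\gamma)A+K_1\gamma W.
\end{aligned}\tag{8}
$$

Taking $\mathbf x'=\mathbf x$ gives $G^\top\Delta\le-\|\Delta\|^2/\gamma$. Therefore

$$
\ell^+=\ell+(G-\tilde G)^\top\Delta\le\ell-\frac{\|\Delta\|^2}{2\gamma}+K_1\gamma(A+W).\tag{9}
$$

*Combination.* Let $\lambda=\min\{1,\mu/(2K_1)\}$ and $U=A+\lambda\ell+W$. The stated comparisons with $U$ follow from the definitions. Add (7), (8), and $\lambda(1-\gamma)$ times (9). Since $2\gamma+\lambda(1-\gamma)\ge\lambda$, for $\gamma\le1/2$ we get

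$$
\begin{aligned}
\mathbb E_kU^+\le{}&(1-\tfrac12\mu\gamma)A+(1-\gamma)\lambda\ell+(1-\kappa_0\beta+2K_1\gamma)W\\
&+\Big(\frac{K_1}\beta-\frac\lambda{4\gamma}\Big)\|\Delta\|^2+K_1\beta^2\sigma^2.
\end{aligned}
$$

If $\alpha\le\min\{\kappa_0,\lambda\}/(4K_1)$, this yields (4) with $\kappa=\min\{\mu\alpha/2,\alpha,\kappa_0/2\}$. ∎

### C. Proof of Theorem 1

Write $d=d(h^*)$.

(i) The function $d(\cdot)$ is 1-Lipschitz in $\ell_1$, so (2) gives $\sigma_k^2\le K\theta(d+\sqrt{U_k})$. Apply (4), Jensen's inequality and Lemma 3.

(ii) Put $m_k=\mathbb ES_k$. We may assume $d>0$ and $m_k\to0$, since otherwise the claim is immediate.

As $\Phi(\mathbf x^*)=0$ and $\alpha_k\le1$, both $\|\mathbf x_{k+1}-\mathbf x_k\|$ and $\beta_k\|L\mathbf y_k\|$ are at most $K\beta_k\sqrt{S_k}$. Separating the conditional mean of the next state from the noise $\mathbf e_k=\hat{\mathbf y}_k-\mathbf y_k$ gives

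$$
m_{k+1}\ge\max\{0,1-K\beta_k\}\,m_k+\beta_k^2\,\mathbb E\|L\mathbf e_k\|^2.
$$

The players round independently. By (2), for large $k$,

$$
\mathbb E\|L\mathbf e_k\|^2\ge\tfrac12L_{11}^2\,\theta\,(d-\sqrt{nm_k})\ge\tfrac14L_{11}^2\,\theta d.
$$

Thus $m_k>0$ eventually. Minimizing $-K\beta m_k+\frac14L_{11}^2\theta d\beta^2$ over $\beta$ gives $m_{k+1}\ge m_k-K_2m_k^2/(\theta d)$, with $K_2$ independent of the step sizes. Since $m_k\to0$, it follows that $1/m_{k+1}\le1/m_k+2K_2/(\theta d)$ for large $k$. Summing proves the claim. ∎

### D. Proof of Theorem 4

Condition on the public coins and on the random seeds of players $2,\dots,N$, which are independent of $s$. The record and $\hat s_T$ are then functions of player 1's sequence $\pi=(a_0,\dots,a_{T-1})$, where $a_t=\varnothing$ denotes silence. Let $P_s(\pi)$ be its probability, and let $p_t^s$ be the law of $a_t$ given the preceding terms. Privacy gives $\mathrm{TV}(p_t^s,p_t^{s'})\le\Lambda|s-s'|$.

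(i) Coupling the messages one at a time gives $\mathrm{TV}(P_s,P_{s'})\le\Lambda T|s-s'|$. For a grid $0=s_0<\dots<s_m=1$,

$$
\sum_\pi\max_lP_{s_l}(\pi)\le1+\sum_{l=1}^m\sum_\pi\big(P_{s_l}(\pi)-P_{s_{l-1}}(\pi)\big)_+\le1+\Lambda T.
$$

Refining the grid and using continuity in $s$ gives $\sum_\pi\sup_sP_s(\pi)\le1+\Lambda T$. For each $\pi$, the values of $s$ within $\varepsilon$ of $\hat s_T(\pi)$ have measure at most $2\varepsilon$. This proves (i).

(ii) On the event $B_T=B_k$, the estimate $\hat s_T$ equals the estimate obtained by padding $(a_0,\dots,a_{k-1})$ with silences. Apply the argument of (i) to this function of the first $k$ messages.

(iii) *Step 1: a reference law for each interval.* Let $J\subset[0,1]$ be an interval of length at most $D$. For a word $a$ of length $|a|$, define

$$
p_t^J(a)=\frac12\inf_{s\in J}p_t^s(a)+\frac{2^{-|a|}}{4T},
$$

and assign the remaining mass to silence. Fix $s\in J$ and put $\eta=1-p_t^s(\varnothing)$. By Kraft's inequality,

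$$
p_t^J(\varnothing)\ge1-\frac\eta2-\frac1{4T}\ge(1-\eta)\Big(1-\frac1{4T}\Big).
$$

These kernels therefore define a probability law $R_J$ on sequences. All silent iterations together contribute at most $(1-\frac1{4T})^{-T}\le2$ to the ratio $P_s(\pi)/R_J(\pi)$.

For a nonsilent iteration, put $m_t=Tp_t^s(a_t)$. If $m_t\ge2\Lambda TD$, privacy gives $\inf_{s'\in J}p_t^{s'}(a_t)\ge p_t^s(a_t)/2$, so the iteration contributes at most $4$. Otherwise it contributes at most $4\cdot2^{|a_t|}m_t$. Since $4\cdot2^{|a|}\le8^{|a|}$, every $\pi$ with at most $r$ bits satisfies

$$
P_s(\pi)\le2\cdot8^r\,R_J(\pi)\prod_{t:\ a_t\ne\varnothing,\ m_t<2\Lambda TD}m_t.\tag{10}
$$

*Step 2: at one of $r+1$ scales the product is small.* Put

$$
\chi=(2\Lambda T)^{2^{-r}},\qquad D_j=\frac{\chi^{2^j}}{2\Lambda T}\le1\qquad(0\le j\le r).
$$

Fix $s$ and a sequence $\pi$ with at most $r$ bits. It contains $r'\le r$ words. Sort their values as $m_{(1)}\le\dots\le m_{(r')}$, and set $m_{(r'+1)}=\infty$. Let $j$ be the least nonnegative integer with $m_{(j+1)}\ge\chi^{2^j}$.

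Then $j\le r$, and $m_{(l)}<\chi^{2^{l-1}}$ for $l\le j$. For $D=D_j$, the product in (10) consists of exactly these $j$ factors, so it is at most $\chi^{2^j-1}$. Call $j$ the *type* of $(s,\pi)$.

*Step 3: summation.* For each $j$, divide $[0,1]$ into $\lceil1/D_j\rceil\le2/D_j$ equal intervals $J$. By (10), the probability that $B_T\le r$, the type is $j$, and $|\hat s_T-s|\le\varepsilon$ is at most

$$
\sum_J\sum_\pi2\varepsilon\cdot2\cdot8^r\chi^{2^j-1}R_J(\pi)\le\frac{8^{r+1}\varepsilon\,\chi^{2^j-1}}{D_j}=8^{r+1}\varepsilon\,\frac{2\Lambda T}\chi.
$$

Summing over the $r+1$ types proves (iii). ∎

### E. Proof of Corollary 1

(a) Take $\varepsilon=1/(4(1+\Lambda k))$ in Theorem 4(i). Then $|\hat s_k-s|>\varepsilon$ with probability at least $1/2$.

(b) Suppose $\mathbb E(\hat s_k-s)^2\le C^2/k^2$ for all $k\ge1$. Fix an integer $M\ge\max\{2,16C(1+\Lambda)\}$, and put $T=Mk$ and $\varepsilon=2C/T$. By Chebyshev's inequality and Theorem 4(ii),

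$$
\mathbb P(B_{Mk}=B_k)\le\frac14+\frac{4C(1+\Lambda k)}{Mk}\le\frac12.
$$

Hence $\mathbb EB_{M^j}\ge j/2$.

(c) Take $\varepsilon=(\log T)/T$ and $r=\lfloor\log\log T-2\log\log\log T\rfloor$. Chebyshev's inequality gives $\mathbb P(|\hat s_T-s|>\varepsilon)\to0$. The bound in Theorem 4(iii) is at most $(\log T)^{O(1)}\,2^{-(\log\log T)^2}$, which also tends to zero. Thus $\mathbb P(B_T\le r)\to0$. ∎

### F. Proof of Theorem 5

*Relaying.* Group the iterations into slots of length $N$. In each slot, one scheduled player may send a one-bit pulse, and every other player repeats it once after first hearing it. By the end of the slot, all players know whether a pulse was sent. Repetitions depend only on the record, so they cost no privacy.

*Probes.* Suppose a player holds a number $t$ that is 1-Lipschitz with respect to $\sup\|g_i-g_i'\|$ and lies in a public interval of length $D$. Given $0<w\le\min\{D,1\}$, divide the interval into $\lceil D/w\rceil\le2D/w$ cells of length at most $w$. Visit the cells cyclically, one per slot. At cell $J$, the player sends a pulse with probability

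$$
\Lambda\big(w-\mathrm{dist}(t,J)\big)_+.
$$

This is stochastic rounding of $(w-\mathrm{dist}(t,J))_+$ with step $1/\Lambda$, so it is $\Lambda$-private.

The probe ends at the first pulse, which places $t$ with certainty in a public interval of length $3w$. Each full cycle produces a pulse with probability at least $\Lambda w$. The number $\tau$ of slots therefore satisfies

$$
\mathbb E\tau\le\frac{2D}{\Lambda w^2},\qquad\mathbb P(\tau>l)\le\exp\Big(1-\frac{\Lambda w^2l}{2D}\Big).\tag{11}
$$

*Part (i).* Put $\eta=8rN/(\Lambda T)$. If $9\eta\ge1$, no communication is needed. Otherwise, probe $s$ a total of $r$ times, with

$$
D_0=1,\qquad w_j=\sqrt{\eta D_{j-1}},\qquad D_j=3w_j=(9\eta)^{1-2^{-j}}.
$$

By (11), the expected number of iterations is at most $2rN/(\Lambda\eta)=T/4$. With probability at least $3/4$, all probes finish by the deadline. The players then output the NE for a fixed point of the last interval.

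*Part (ii).* We first record a stability fact. Let $\mathcal Y\subset\mathcal X$ be compact and convex with $\mathbf x^*\in\mathcal Y$. Let $\Psi$ be continuous with $\|\Psi-\Phi\|\le\mu D$ on $\mathcal Y$. A variational inequality for a continuous map on a nonempty compact convex set has a solution [16]. So some $\mathbf x'\in\mathcal Y$ satisfies $\Psi(\mathbf x')^\top(\mathbf x-\mathbf x')\ge0$ for all $\mathbf x\in\mathcal Y$. By Assumption 3 and (1),

$$
\mu\|\mathbf x'-\mathbf x^*\|^2\le\Phi(\mathbf x')^\top(\mathbf x'-\mathbf x^*)\le(\Phi-\Psi)(\mathbf x')^\top(\mathbf x'-\mathbf x^*).
$$

Hence $\|\mathbf x'-\mathbf x^*\|\le D$. If $\Psi$ and $\mathcal Y$ are public, all players can select the same $\mathbf x'$, and they know $\Phi(\mathbf x')$ to within $\mu D$.

The protocol is an inexact Newton method of Josephy type [16]. Fix a small constant $D_0\le1/4$ and a target $\varepsilon<D_0/8$. Define

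$$
D_{j+1}=\max\{D_j^{3/2},\ \varepsilon^{1/3}D_j^{2/3}\},
$$

stopping once $D_j\le8\varepsilon$. Stage $j$ produces a public point $\mathbf x^j\in\mathcal X$ within $D_j$ of $\mathbf x^*$, together with $\Phi(\mathbf x^j)$ to within $\mu D_j$. Each coordinate of $\Phi$ at a public point can be probed by the player who owns it.

In stage $0$, probe $\Phi$ to constant accuracy on a fixed fine net of $\mathcal X$. Interpolation by a partition of unity gives $\|\Psi-\Phi\|\le\mu D_0$ on $\mathcal X$. Apply the stability fact with $\mathcal Y=\mathcal X$. This uses at most $K$ probes, each with $D/w^2\le K$.

In stage $j+1$, probe $\Phi$ at $\mathbf x^j$ and at the $Nn$ points obtained by adding $D_j$ to one coordinate. Every value lies in a public interval of length $KD_j$. Use $w=\kappa_1D_{j+1}$, and let $\Psi$ be the affine interpolant of the measured values. By Taylor's theorem, on $\mathcal Y=\{\mathbf x\in\mathcal X:\|\mathbf x-\mathbf x^j\|\le D_j\}$,

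$$
\|\Psi-\Phi\|\le K_3(w+D_j^2)\le K_3\big(\kappa_1+\sqrt{D_0}\big)D_{j+1}.
$$

Here $K_3$ does not depend on $\kappa_1$ or $D_0$. Choose these two constants so that the right side is at most $\mu D_{j+1}$, and apply the stability fact.

*Bits.* Each stage at least halves $D_j$. It also either multiplies $\log(1/D_j)$ by $3/2$ or multiplies $\log(D_j/\varepsilon)$ by $2/3$. Until the protocol stops, both quantities lie between $2$ and $\log(1/\varepsilon)$. Thus there are at most $K\log\log(1/\varepsilon)$ stages, each with at most $K$ pulses.

*Time and error.* Put $m_j=D_j/\varepsilon$. A probe in stage $j+1$ has $D/w^2\le K\varepsilon^{-1}m_j^{-1/3}$. Allow it $K(\Lambda\varepsilon)^{-1}m_j^{-1/3}\log m_j$ slots, so that by (11) it times out with probability at most $m_j^{-3}$. Allow each probe in stage $0$ a total of $K\Lambda^{-1}\log(1/\varepsilon)$ slots, so that it times out with probability at most $\varepsilon^2$. On a timeout, the players stop and output the latest $\mathbf x^j$, or any feasible point in stage $0$.

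The numbers $m_j$ that occur here exceed $8$ and decrease at least geometrically. The total allowance is therefore at most $K_4/(\Lambda\varepsilon)$ iterations, for a constant $K_4$. The mean square error is at most

$$
64\varepsilon^2+K\varepsilon^2+K\sum_jm_j^{-3}(m_j\varepsilon)^2\le K\varepsilon^2.
$$

Take $\varepsilon=K_4/(\Lambda T)$. If this is at least $D_0/8$, any feasible output already meets the claimed bound. ∎
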